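\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}\newtheorem{Def}{Definition}\newtheorem{Rem}{Remark}
\theoremstyle{plain}\newtheorem{theorem}{Theorem}\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}\newtheorem{Assu}{Assumption}
\newcommand{\R}{\mathbb{R}}\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Prob}{\mathbb{P}}\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\bar X}\newcommand{\cD}{\mathcal{D}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\mm}{\mathsf{m}}
\allowdisplaybreaks

\begin{document}
\title{The Maximum of the Multi-Scale CUSUM Map\\ of a Time Dependent Spherical Random Field}
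\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $N$ observations of a spherical random field we form a CUSUM map: the CUSUM processes of the multipoles $1,\dots,L$ are studentized, weighted so that all octaves carry asymptotically the same variance, and recombined into a function of position and date. We find the limit law of its maximum when the mean does not change and $N^\eps\le L\le N^{2/3-\eps}$. The noise is isotropic, stationary, geometrically $\beta$-mixing and possibly non-Gaussian, with moment and long-run variance bounds that are uniform over multipoles. The correction $-\frac34\log\log L$, known for the maximum of a planar free field, is replaced by $-\frac12\log\log L$ for the Kolmogorov--Smirnov statistic and by $-\frac14\log\log L$ for the standardized statistic with fixed trimming. Both limits are Gumbel laws shifted by critical multiplicative chaos. When the trimming is a negative power of $N$ the shift averages out, and we obtain a Darling--Erd\H{o}s theorem with an unshifted Gumbel limit. The standardized test attains the exact Gaussian detection threshold for a localized change of equal strength in all octaves.
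\end{abstract}

\section{Introduction}

A test for structural change in a sequence of global maps is most useful when it also indicates where and when the change took place. Caponera, Marinucci and Vidotto \cite{CMV} proposed to look for such changes in the harmonic domain, and found evidence that the Earth's temperature has changed at several angular scales. Their statistic adds the CUSUM processes of the harmonic coefficients in a fixed window of multipoles, and converges to a Brownian bridge. A fixed window, however, has a fixed resolution, and a scalar sum carries no location.

In this paper we retain the position and let the resolution grow. If $A_{\ell m}(s)$ is the studentized CUSUM process of the coefficient $(\ell,m)$, we consider the \emph{CUSUM map}
\[
A_N(x,s)=\sum_{\ell=1}^L w_\ell\sum_{m=-\ell}^{\ell}A_{\ell m}(s)Y_{\ell m}(x),\qquad w_\ell^2=\frac{2\pi}{\ell(\ell+1)} .
\]
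These weights favour no scale, since every octave $(\ell,2\ell]$ contributes asymptotically the same variance. They also correspond to the spectrum in the simulations of \cite{CMV}, whose authors point out that it would give infinite variance if it were continued to all multipoles. To decide whether a peak of the map is significant, one needs the null distribution of its maximum over $x$ and $s$.

The two usual approaches do not give this distribution. A functional central limit theorem in the uniform norm, as in \cite{DKA}, requires a continuous limit, and here there is none. Gumbel limits for the largest of many CUSUM statistics, as in \cite{Jirak,WZLF}, require weak correlation between most pairs of coordinates at a rate that fails here. Indeed $w_\ell^2$ is the spectrum of the Gaussian free field on the sphere, so the map behaves as a Brownian bridge with values in a log-correlated field.

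Write $n=\log L+O(1)$ for the variance of the standardized map. Under the assumptions of Section \ref{sec:model}, and for $N^\eps\le L\le N^{2/3-\eps}$, we prove the following limits.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
statistic & centering & limit\\ \hline
Kolmogorov--Smirnov & $2n-\frac12\log n$ & randomly shifted Gumbel\\
standardized, fixed trimming & $2n-\frac14\log n$ & randomly shifted Gumbel\\
standardized, trimming $N^{-\kappa}$ & $2n-\frac14\log n+\frac12\log(\Lambda\log\Lambda)$ & Gumbel
\end{tabular}
\end{center}
Here $\Lambda\sim\kappa\log N$. In the first line the shift is determined by the critical chaos of the map at mid-sample, and in the second by its integral over all admissible dates. The third line is the counterpart of the theorem of Darling and Erd\H{o}s \cite{DE}. All three follow from one boundary crossing formula for the free field under Ornstein--Uhlenbeck dynamics (Theorem \ref{thm:master}). We also show that the map detects certain localized changes, at the optimal threshold, for which no test based on a fixed window is consistent.

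At a single date, the maximum of a two-dimensional log-correlated field is known for lattice and related regularizations: it is $2n-\frac34\log n$ plus a randomly shifted Gumbel variable \cite{BDZ,DRZ,Madaule}. The closest analogue of our second line is multidimensional branching Brownian motion \cite{KLZ,SBM}. There the maximization over a smooth family of directions changes the logarithmic term and leads to an integrated derivative martingale. We know of no earlier limit law for the maximum of a free field over a Brownian time parameter. Recent work on locating changes on the sphere \cite{SL,SCW} addresses different questions.

We use barriers and entropic repulsion as in \cite{Bramson}, truncated derivative martingales as in \cite{DRSV}, and the decomposition of the field around a high point as in \cite{BL,Madaule}. We combine them with Berman's sojourn method \cite{Berman} and a Laplace transform version of compound Poisson approximation \cite{BCL}. The new difficulty is that the date acts on two time scales. High peaks last for a time of order $1/n$, whereas the coarse field that determines their frequency changes in a time of order one.

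\section{Model}\label{sec:model}

\subsection{The null hypothesis}

We observe $T(x,i)$ for $x\in\Sp$ and $i=1,\dots,N$. Let $\beta_{\ell m}(i)$ be its coefficients in the orthonormal basis of real spherical harmonics $Y_{\ell m}$. Under the null hypothesis $H_0$,
\[
\beta_{\ell m}(i)=\mu_{\ell m}+a_{\ell m}(i),
\]
where the $\mu_{\ell m}$ are unknown constants and the noise array $a(i)=(a_{\ell m}(i))_{\ell\ge1,|m|\le\ell}$ is centered, strictly stationary and isotropic. Of isotropy we use only the consequence \cite{MP}
\[
\E[a_{\ell m}(i)a_{\ell'm'}(i+j)]=C_\ell(j)\one\{\ell=\ell',\,m=m'\}.
\]

\subsection{Dependence and moment conditions}

The following conditions are assumed throughout, for some constant $K$.

\begin{Assu}\label{as:mix} The $\beta$-mixing coefficient of $(a(i))_{i\in\mathbb Z}$ at lag $j$ is at most $Ke^{-j/K}$.\end{Assu}
\begin{Assu}\label{as:mom} Every finite linear combination $\xi$ of the $a_{\ell m}(0)$ satisfies $\|\xi\|_q\le q^K\|\xi\|_2$ for all $q\ge2$.\end{Assu}
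\begin{Assu}\label{as:lrv} For all $\ell\geq1$, $\sigma_\ell^2:=\sum_{j\in\mathbb Z}C_\ell(j)\ge C_\ell(0)/K>0$.\end{Assu}

\begin{Rem}
Nothing is assumed about the decay of $C_\ell(0)$. By hypercontractivity, Assumption \ref{as:mom} holds for polynomial transforms of Gaussian fields. All three assumptions hold for Gaussian autoregressions of order one with $\sup|\phi_\ell|<1$ and $\sum(2\ell+1)\phi_\ell^2<\infty$, such as the one simulated in \cite{CMV}.
\end{Rem}

\subsection{The test statistics}

Let $\widehat\mu_{\ell m}=N^{-1}\sum_i\beta_{\ell m}(i)$. Following \cite{CMV}, we estimate $\sigma_\ell^2$ by a Bartlett estimator averaged over $m$. With $q_N=[N^{1/3}]$,
\[
\widehat\sigma_\ell^2=\frac1{(2\ell+1)N}\sum_{m=-\ell}^\ell\sum_{i,j=1}^N\Big(1-\frac{|i-j|}{q_N+1}\Big)^{+}(\beta_{\ell m}(i)-\widehat\mu_{\ell m})(\beta_{\ell m}(j)-\widehat\mu_{\ell m}).
\]

\begin{Def}[The CUSUM map and its maxima]
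For $x\in\Sp$ and $s\in\{1/N,\dots,1-1/N\}$, let
\[
A_N(x,s)=\frac1{\sqrt N}\sum_{\ell=1}^L\frac{w_\ell}{\widehat\sigma_\ell}\sum_{m=-\ell}^\ell Y_{\ell m}(x)\sum_{i\le Ns}(\beta_{\ell m}(i)-\widehat\mu_{\ell m}).
\]
For $0<\eta<1/2$, let
\[
M_N=2\max_{x,s}|A_N(x,s)|,\qquad M_N(\eta)=\max_x\max_{\eta\le s\le1-\eta}\frac{|A_N(x,s)|}{\sqrt{s(1-s)}} .
\]
\end{Def}

With $\gamma_E$ denoting Euler's constant, we put $n_0=0$ and
\[
n_\ell=\sum_{j=1}^\ell\frac{2j+1}{4\pi}w_j^2=\log\ell+\gamma_E-\frac12+o(1),\qquad n=n_L,\qquad \Lambda=\log\frac{1-\eta}\eta .
\]

\subsection{The alternative hypothesis}

Fix $s_0\in(0,1)$ and $\gamma>0$, and let $i_0=[Ns_0]$. Under $H_1(\gamma)$ there is an unknown point $x_0\in\Sp$ such that, for $1\le\ell\le L$,
\begin{equation}\label{eq:alt}
\beta_{\ell m}(i)=\mu_{\ell m}+a_{\ell m}(i)+\gamma\sqrt{\frac N{i_0(N-i_0)}}\;\sigma_\ell w_\ell Y_{\ell m}(x_0)\one\{i>i_0\}.
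\end{equation}
The other multipoles do not change. The change is centered at $x_0$, and its squared signal-to-noise ratio is about $\gamma^2\log2$ in every octave.

\section{Main Results}

\begin{Def}[The dynamic free field]
Let $\ell(u)=\ell$ for $n_{\ell-1}<u\le n_\ell$. With $P_\ell$ the Legendre polynomials, set
\[
p_u(x,x')=P_{\ell(u)}(\langle x,x'\rangle),\qquad\Gamma_u(x,x')=\int_0^up_{u'}(x,x')\,du'.
\]
Let $X_u(x,t)$, for $u\ge0$, $x\in\Sp$, $t\in\R$, be the continuous centered Gaussian field with covariance $e^{-|t-t'|}\Gamma_{u\wedge u'}(x,x')$. Its two-sided \emph{derivative martingale} is
\[
\cD_u(t)=\sum_\pm\int_{\Sp}\big(2u\mp X_u(x,t)\big)e^{\pm2X_u(x,t)-2u}\,dx .
\]
\end{Def}

Thus $X_{n_L}$ is the free field truncated at multipole $L$, and its harmonic coefficients are independent Ornstein--Uhlenbeck processes in $t$. From now on $r=(\log n)^9$.

\begin{Prop}\label{prop:D}
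\emph{(I)} As $u\to\infty$, $\cD_u$ converges in probability to a stationary process $\cD$, both at each fixed $t$ and in $L^1(I)$ for each bounded interval $I$. For each $t$, $0<\cD(t)<\infty$ almost surely.

\emph{(II)} If $n\to\infty$ and $n^{1/K}\le\Lambda\le n^K$, then $(\Lambda\log\Lambda)^{-1}\int_0^\Lambda\cD_r(t)\,dt\to4\pi$ in probability.
\end{Prop}

\begin{theorem}\label{thm:null}
There is a universal constant $\cC\in(0,\infty)$ with the following property. Suppose that $H_0$ and Assumptions \ref{as:mix}--\ref{as:lrv} hold, and that $N^\eps\le L\le N^{2/3-\eps}$ for some $\eps>0$. Then, for every $y\in\R$, as $N\to\infty$:
\begin{itemize}
\item[\emph{(I)}] $\displaystyle\Prob\Big(M_N\le2n-\tfrac12\log n+y\Big)\to\E\exp\Big(-\sqrt{\pi/2}\;\cC e^{-2y}\,\cD(0)\Big)$;
\item[\emph{(II)}] for fixed $\eta\in(0,1/2)$,
\[
\Prob\Big(M_N(\eta)\le2n-\tfrac14\log n+y\Big)\to\E\exp\Big(-\cC e^{-2y}\int_0^\Lambda\cD(t)\,dt\Big);
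\]
\item[\emph{(III)}] for $\eta=N^{-\kappa}$ with fixed $\kappa\in(0,1)$,
\[
\Prob\Big(M_N(\eta)\le2n-\tfrac14\log n+\tfrac12\log(\Lambda\log\Lambda)+y\Big)\to\exp\big(-4\pi\,\cC e^{-2y}\big).
\]
\end{itemize}
If the true $\sigma_\ell$ are used in place of $\widehat\sigma_\ell$, the same holds for $N^\eps\le L\le N^{1/\eps}$.
\end{theorem}

The limits are continuous and do not depend on the law of the noise. Their quantiles therefore give tests of asymptotically exact level.

\begin{theorem}\label{thm:alt}
Let Assumptions \ref{as:mix}--\ref{as:lrv} hold and let $N^\eps\le L\le N^{2/3-\eps}$.
\begin{itemize}
\item[\emph{(I)}] If $\gamma>2$ and $\eta<s_0<1-\eta$, the tests given by parts \emph{(II)} and \emph{(III)} of Theorem \ref{thm:null} have power tending to one under $H_1(\gamma)$, uniformly in $x_0$ and $\mu$.
\item[\emph{(II)}] Let the noise be Gaussian and independent over time. If $\gamma<2$, no test of $H_0$ against $H_1(\gamma)$ has both error probabilities tending to zero uniformly in $x_0$ and $\mu$, even when $s_0$ and the $\sigma_\ell$ are known.
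\item[\emph{(III)}] For that noise and every $\gamma$, the conclusion of \emph{(II)} holds for tests that use a fixed window of multipoles. It also holds for tests that are invariant under a separate orthogonal transformation of each multipole, applied at all dates.
\end{itemize}
\end{theorem}

\begin{Rem}
Part (III) covers all tests based on the CUSUM energies $\sum_mA_{\ell m}(s)^2$. The threshold $\gamma=2$ is the critical value of multiplicative chaos; the analogous threshold on a tree is in \cite{ACHZ}. The constant $\cC$ is of Pickands type. It is given by \eqref{eq:C}, and we do not have a closed form. We prove no rate of convergence in Theorem \ref{thm:null}.
\end{Rem}

\subsection{One formula for the three statistics}\label{sec:three}

Consider compact intervals $I=I_n$ and functions $a=a_n:I\to\R$. Put
\[
\nu(dt)=n^{-1/2}e^{-2a(t)}dt,\qquad h=\log(e+|I|),
\]
and assume that, for a fixed $K$,
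\begin{equation}\label{eq:cond}
n^{-2/3}\le|I|\le n^K,\quad|a(t)|\le K\log n,\quad|a(t)-a(t')|\le n^{2/3}|t-t'|,\quad h\,\nu(I)\le K .
\end{equation}

\begin{theorem}\label{thm:master}
Under \eqref{eq:cond}, with $\cZ=\big(\int_I\cD_r\,d\nu\big)^+$, as $n\to\infty$,
\[
\Prob\big(|X_n(x,t)|\le2n+a(t)\text{ for all }x\in\Sp,\ t\in I\big)-\E e^{-\cC\cZ}\longrightarrow0 .
\]
\end{theorem}

Set $t=\frac12\log\frac s{1-s}$. The Gaussian field with covariance $\Gamma_n(x,x')(s\wedge s'-ss')$ can be written as
\begin{equation}\label{eq:bridge}
\sqrt{s(1-s)}\,X_n(x,t)=\frac{X_n(x,t)}{2\cosh t}.
\end{equation}
We now derive the three limits of Theorem \ref{thm:null} for this field. Appendix \ref{app:null} transfers them to $A_N$.

\paragraph{Fixed trimming.} Take $I=[-\Lambda/2,\Lambda/2]$ and $a=-\frac14\log n+y$. Then $\nu(dt)=e^{-2y}dt$, and Proposition \ref{prop:D}(I) gives the limit in (II).

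\paragraph{Vanishing trimming.} Take the same $I$ and add $\frac12\log(\Lambda\log\Lambda)$ to $a$. Then $\nu(dt)=e^{-2y}dt/(\Lambda\log\Lambda)$ and $\Lambda\asymp n$. Proposition \ref{prop:D}(II) gives the limit in (III).

\paragraph{No standardization.} With $\alpha=-\frac12\log n+y$, the boundary is $a(t)=(2n+\alpha)\cosh t-2n\ge\alpha+nt^2/2$. Take $I=\{t^2\le3\log n/n\}$. Summing \eqref{eq:crude} below over intervals of length $1/n$ shows that a crossing outside $I$ has probability $o(1)$. On $I$, condition \eqref{eq:cond} holds and $\nu(dt)=(1+o(1))e^{-2y}\sqrt n\,e^{-2nt^2}dt$, so $\nu(I)\to\sqrt{\pi/2}\,e^{-2y}$. By \eqref{eq:modulus} and \eqref{eq:abs} below, $\sup_{t\in I}|\cD_r(t)-\cD_r(0)|\to0$ in probability. This gives the limit in (I).

\appendix

\section{Gaussian Estimates}

Constants $C,c$ may depend on $K$ and on their subscripts. We attach a sign to each point, writing $v=(\varsigma,x,t)$ with $\varsigma=\pm1$, and put
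\[
X_u(v)=\varsigma X_u(x,t),\qquad\bX_u(v)=X_u(v)-2u,\qquad f(u)=\log^2(e+u).
\]
In Appendices A--C, integrals in $dx$ include the sum over $\varsigma$, so the total mass is $8\pi$. The function $f$ is increasing, concave, subadditive and $1$-Lipschitz. Let $\cF_u$ be generated by the fields $X_{u'}$, $u'\le u$. The letter $B$ denotes a standard Brownian motion, and $\mathcal A^M$ is the closed uniform $M$-neighbourhood of a set of paths $\mathcal A$.

Let $\widehat\Prob=\widehat\Prob_{k,v}$ have density $e^{2X_k(v)-2k}$. Under this measure $(\bX_u(v))_{u\le k}$ is a standard Brownian motion, and
\begin{equation}\label{eq:tilt}
\E F=e^{-2k}\,\widehat\E\big[e^{-2\bX_k(v)}F\big].
\end{equation}

We also use a \emph{tapered field}. Fix a smooth, radial, positive definite function $\chi:\R^3\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. Put $\delta=n^6e^{-r}$. For $u>r$, replace $p_u(x,x')$ by $p_u(x,x')\chi((x-x')/\delta)$. The field is unchanged up to scale $r$, and its later increments are independent on sets at spatial distance more than $\delta$. Lemmas \ref{lem:cov} and \ref{lem:osc} hold for both fields.

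\subsection{Covariances and oscillations}

\begin{Lem}\label{lem:cov}
We have $0\le1-p_u(x,x')\le Ce^{2u}|x-x'|^2$, $|\nabla_{x'}p_u(x,x')|\le Ce^u$, and
\begin{equation}\label{eq:tree}
\big|\Gamma_u(x,x')-\min\{u,\log^+(1/|x-x'|)\}\big|\le C .
\end{equation}
Tapering changes $\Gamma_u$ by at most $Cn^{-3}$.
\end{Lem}

\begin{proof}
Note that $\ell(u)\asymp e^u$ and $\delta^{-1}\le e^r$. The first two bounds follow from $|P_\ell'|\le\ell(\ell+1)/2$ and Bernstein's inequality. Next, for $u\le u'$,
\begin{equation}\label{eq:decay}
|\Gamma_{u'}(x,x')-\Gamma_u(x,x')|\le C(e^u|x-x'|)^{-1/2}.
\end{equation}
At angular distance $\theta\le\pi/2$ this follows from $|P_\ell(\cos\theta)|\le(\ell\sin\theta)^{-1/2}$. For $\theta>\pi/2$, Laplace's formula $P_\ell(\cos\theta)=\pi^{-1}\int_0^\pi(\cos\theta+\mathrm i\sin\theta\cos\varphi)^\ell d\varphi$ bounds all partial sums of the $P_\ell(\cos\theta)$ by $2$. Summation by parts then gives the bound $Ce^{-u}$.

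The first bound and \eqref{eq:decay} imply \eqref{eq:tree}. The effect of tapering is at most
\[
C\min\{1,|x-x'|^2/\delta^2\}(e^r|x-x'|)^{-1/2}\le C(e^r\delta)^{-1/2}=Cn^{-3}.\qedhere
\]
\end{proof}

Let $Q_k(v)$ be the box of all $(u,v')$ with $u\in[k,k+1]$, $\varsigma'=\varsigma$, $|x'-x|\le e^{-k}$ and $|t'-t|\le1/(1+k)$. Let $H_k(v)$ be the H\"older seminorm of order $1/2$ of $\bX$ on this box, for the metric
\[
d_k=|u-u'|^{1/2}+e^k|x-x'|+((1+k)|t-t'|)^{1/2}.
\]
In particular $|\bX-\bX_k(v)|\le2H_k(v)$ on the box.

\begin{Lem}\label{lem:osc}
For $q\ge1$ we have $\E e^{qH_k(v)}\le C_q$. For every Borel set $\mathcal A\subset C[0,k]$,
\[
\widehat\E_{k,v}\big[e^{qH_k(v)};\,\bX(v)\in\mathcal A\big]\le C_q\,\Prob(B\in\mathcal A^{C_q}).
\]
\end{Lem}

\begin{proof}
For a pair $e$ of distinct points of the box, let $\xi_e$ be the increment of $\bX$ divided by their $d_k$-distance. By Lemma \ref{lem:cov}, the variance of $\xi_e$, its covariance with each $X_u(v)$, $u\le k$, and its mean under either measure are bounded by $C$. The Cameron--Martin formula gives, for $\theta\ge1$,
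\[
\widehat\E\big[e^{\theta|\xi_e|};\,\bX(v)\in\mathcal A\big]\le2e^{C\theta^2}\Prob(B\in\mathcal A^{C\theta}).
\]
For $j\geq0$ choose a $2^{-j}$-net with at most $C2^{6j}$ points. Let $E_j$ consist of the pairs from the union of the nets $j$ and $j+1$, and put $G=1+\sum_j2^{-13j}\sum_{e\in E_j}e^{\theta|\xi_e|}$. Then $\theta|\xi_e|\le\log G+13j$ on $E_j$. Chaining gives $\theta H_k(v)\le C_1(1+\log G)$ for an absolute constant $C_1\geq1$. With $\theta=C_1q$ we obtain $e^{qH_k(v)}\le eG$, and both claims follow.
\end{proof}

By \eqref{eq:tilt} and Lemma \ref{lem:osc}, $\E\exp(2\sup_{Q_k(v)}\bX)\le Ce^{-2k}$. Covering by boxes gives, for any interval $I'$,
\begin{equation}\label{eq:crude}
\Prob\big(\bX_u(v)\ge b\text{ for some }u\in[k,k+1]\text{ and }v\text{ with }t\in I'\big)\le C\big(1+(1+k)|I'|\big)e^{-2b}.
\end{equation}
A union bound also shows that, if $|I|\le n^K$ and $k\in\{r,n\}$, then with probability tending to one
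\begin{equation}\label{eq:modulus}
|X_k(x,t)-X_k(x',t')|\le Ck\,d_k^{1/2}\qquad\text{whenever }t,t'\in I\text{ and }d_k\le1/2 .
\end{equation}

\subsection{Brownian motion below a barrier}

The next estimates are of a standard kind \cite{Bramson}. For $b\ge0$ and $J\ge2$, let
\[
\mathsf T_b=\inf\{u:B_u>b+f(u)\},\qquad\mathsf U_{b,J}=\inf\{u\ge J:B_u\ge-b-f(u)\}.
\]
We write $\eps_b(J)$ for a quantity that tends to zero as $J\to\infty$ with $b$ fixed.

\begin{Lem}\label{lem:ballot} For $m\ge1$ and $b,b'\geq0$:
\begin{itemize}
\item[\emph{(i)}] $\sqrt m\,\Prob(\mathsf T_b>m)+\E[b+f(m)-B_m;\mathsf T_b>m]\le C(1+b)$.
\item[\emph{(ii)}] The probability that $B_u\le b+f(u)$ and $B_{m-u}-B_m\le b'+f(u)$ for all $u\le m/3$, and that $B_m$ lies in a given unit interval, is at most $C(1+b)(1+b')m^{-3/2}$.
\item[\emph{(iii)}] If the event in \emph{(i)} is intersected with $\{\mathsf U_{b,J}\le m\}$, its right side can be replaced by $\eps_b(J)$.
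\end{itemize}
\end{Lem}

\begin{proof}
(i) The maximum $z$ of $B$ on $[0,m]$ and its location $u$ have joint density at most $z\,u^{-3/2}(m-u)^{-1/2}$. On $\{\mathsf T_b>m\}$, either $z\le b+2$, or $u\ge1$ and $b\le z\le b+f(u)$. Hence
\[
\Prob(\mathsf T_b>m)\le\frac{b+2}{\sqrt m}+\int_1^m\frac{f(u)(b+f(u))}{u^{3/2}\sqrt{m-u}}\,du\le\frac{C(1+b)}{\sqrt m}.
\]
By optional stopping the expectation in (i) equals $b+\E f(\mathsf T_b\wedge m)$, which this tail bound controls.

(ii) Apply (i) to the first third and to the reversed last third. The increment over the middle third is independent of both and has density at most $Cm^{-1/2}$.

(iii) Write $\mathsf U=\mathsf U_{b,J}$, and suppose that $\mathsf U\in[j,j+1)$ and $\mathsf U<\mathsf T_b$. With conditional probability at least $c$, the path moves by less than one during the next unit of time. In that case $\mathsf T_{b+1}>j+1$ and $|B_{j+1}|\le b+1+f(j+1)$. By (ii),
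\[
\Prob(\mathsf U\in[j,j+1),\,\mathsf U<\mathsf T_b)\le C_bf(j)^2j^{-3/2}.
\]
Now apply (i) after time $\mathsf U$, using the subadditivity of $f$. The quantity in (iii) is at most
\[
C_b\sum_{J-1\le j\le m}f(j)^3j^{-3/2}\Big(1+\sqrt{m/(1+m-j)}\Big),
\]
which tends to zero uniformly in $m$ as $J\to\infty$.
\end{proof}

\subsection{Smoothing a maximum}\label{sec:smooth}

We recall a device from \cite{Chatterjee,CCK}. For $\vartheta\ge1$, the function $F_\vartheta(z)=\vartheta^{-1}\log\sum_{j\le d}e^{\vartheta z_j}$ is within $\vartheta^{-1}\log d$ of $\max_jz_j$. If $g$ has three bounded derivatives, the absolute values of the second and third partial derivatives of $g\circ F_\vartheta$ sum to at most $C_g\vartheta$ and $C_g\vartheta^2$, respectively. Suppose two Gaussian vectors have equal means, and covariances that differ entrywise by at most $\Delta$. By Gaussian interpolation, their values of $\E\,g\circ F_\vartheta$ differ by at most $C_g\vartheta\Delta$.

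\section{Proof of Proposition \ref{prop:D}}

\begin{Lem}\label{lem:L2}
Fix $t$. For $b\ge1$ and any continuous function $g\ge0$,
\[
\E\Big(\int(b-\bX_m)e^{2X_m-2m}\one\{\bX_u\le b-g(u)\text{ for all }u\le m\}\,dx\Big)^2\le Cbe^{2b}\sum_{k=0}^{[m]}e^{-g(k)}.
\]
\end{Lem}

\begin{proof}
It suffices to treat one sign. For a pair $x,x'$ let $k=[\min\{m,\log^+(1/|x-x'|)\}]$, and use primes for values at $x'$. By \eqref{eq:tree}, $|\Gamma_u-\Gamma_k|\le C$ for $k\le u\le m$.

Condition on $\cF_k$ and tilt by $2(X_m-X_k)+2(X_m'-X_k')$. This absorbs the exponential factors after time $k$, up to a constant. It turns the two paths into Brownian motions plus deterministic shifts bounded by $C$, with covariation $\Gamma_u-\Gamma_k$. Stop each Brownian motion when it reaches $b+C$, and apply optional stopping to the product of their distances from that level. The conditional expectation of the product of the two integrands is then at most
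\[
C(C+b-\bX_k)e^{2X_k-2k}\,(C+b-\bX'_k)e^{2\bX'_k+2k},
\]
times the indicator of the barriers up to time $k$.

Since $\bX_k'\le b-g(k)$, the primed factors are at most $Ce^{2b+2k-g(k)}$. By optional stopping, the remaining factors have expectation at most $Cb$. Pairs with a given $k$ have measure at most $Ce^{-2k}$.
\end{proof}

\paragraph{Part (I).} Let $\Omega_A$ be the event that $\bX_u(v)\le A+f(u)$ for all $u\geq0$ and all $v$ with $t\in I$. By \eqref{eq:crude}, $\Prob(\Omega_A)\to1$ as $A\to\infty$. Evaluating the stopping times on the path $\bX(v)$, put
\[
D^A_m(t)=\int(A+f(m)-\bX_m)e^{2X_m-2m}\one\{\mathsf T_A>m\}\,dx .
\]
This is a nonnegative submartingale in $m$, because $f$ increases.

By Lemma \ref{lem:ballot}(iii), paths with $\mathsf U_{A,J}\le m$ contribute at most $\eps_A(J)$ to its mean. For $m\ge J$, the other paths satisfy $\bX_u\le b-f(u)$ with $b=A+2f(J)$, and $A+f(m)-\bX_m\le2(b-\bX_m)$. Their contribution is bounded in $L^2$ by Lemma \ref{lem:L2}. Thus $D_m^A(t)$ is uniformly integrable, and converges in $L^1(\Prob)$ to a limit $D^A_\infty(t)$ with positive mean. By stationarity it also converges in $L^1(\Prob\otimes dt)$ on $I$.

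By Lemma \ref{lem:ballot}(i), $f(m)\,\E[\one_{\Omega_A}\int e^{2X_m-2m}dx]\to0$. Hence $\one_{\Omega_A}(\cD_m-D_m^A)\to0$ in both senses. This proves the convergence of $\cD_m$. It also shows that, in probability at each fixed $t$,
\begin{equation}\label{eq:abs}
\int e^{2X_m-2m}dx\to0,\qquad\int|\bX_m|e^{2X_m-2m}dx\to\cD(t).
\end{equation}

Since $D^A_\infty$ increases with $A$, we have $\cD\ge D_\infty^A$, so $\Prob(\cD(t)>0)>0$. Take a subsequence along which \eqref{eq:abs} holds almost surely. For each fixed $k$ the field $X_k(\cdot,t)$ is bounded. Therefore $\cD(t)=0$ exactly when $\int|\bX_m-\bX_k|e^{2(X_m-X_k)-2m}dx\to0$ along the subsequence. This event is independent of $\cF_k$ for every $k$. Its probability is thus zero or one, and hence zero.

\paragraph{Part (II).} Let $F^b(t)$ be the integral in Lemma \ref{lem:L2} with $g=0$ and $m=r$. Then $\E F^b(t)=8\pi b$. Take $b_\pm=\frac12(1\pm\epsilon)\log\Lambda$, and note that $r=\Lambda^{o(1)}$.

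By \eqref{eq:crude}, the barrier $b_+$ holds for all $u\leq r$ and $t\in[0,\Lambda]$, except with probability $C\Lambda r^2e^{-2b_+}=o(1)$. On that event $|\cD_r-F^{b_+}|$ has mean at most $Cb_+^2/\sqrt r=o(1)$. Also $F^{b_+}-F^{b_-}$ is nonnegative, with mean $8\pi\epsilon\log\Lambda$.

The Gaussian families at times $t$ and $t'$ are copies with correlation $e^{-|t-t'|}$. Gebelein's inequality bounds the correlation of any two functions of them by the same number. Lemma \ref{lem:L2} therefore gives
\[
\operatorname{Var}\int_0^\Lambda F^{b_-}(t)\,dt\le C\Lambda\,b_-\,r\,\Lambda^{1-\epsilon}=o(\Lambda^2).
\]
The mean of this integral is $4\pi(1-\epsilon)\Lambda\log\Lambda$. Let $\epsilon\to0$. \qed

\section{Proof of Theorem \ref{thm:master}}

Until the last paragraph we work with the tapered field, and all points have $t\in I$. Define
\[
\mm(dv)=ne^{2n}\,dx\,dt,\qquad S(E)=\mm\{v\in E:\bX_n(v)>a(t)\},
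\]
and let $S$ be the total excursion volume. By continuity, the event in the theorem is $\{S=0\}$. We compute the Laplace transform of $S$ given $\cF_r$.

\subsection{A global barrier}

For $A\ge1$, let $\mathcal B_A$ be the event that, for all $v$ and all $u\le n$,
\begin{equation}\label{eq:barrier}
\bX_u(v)\le Ah+f(u)\qquad\text{and}\qquad\bX_u(v)\le a(t)+A+f(n-u).
\end{equation}

\begin{Lem}\label{lem:barrier}
We have $\limsup_n\Prob(\mathcal B_A^c)\le Ce^{-A}$. Moreover, if $S^\epsilon$ is the excursion volume for $a-\epsilon$, where $\epsilon>0$, then
\begin{equation}\label{eq:thick}
\lim_{z\downarrow0}\limsup_n\Prob(S>0,\ S^\epsilon\le z)=0 .
\end{equation}
\end{Lem}

\begin{proof}
By \eqref{eq:crude}, the first inequality in \eqref{eq:barrier} fails with probability at most $Ce^{h-2Ah}\le Ce^{-A}$. The second fails at some $u\le n/2+1$ with probability at most $n^Ce^{-c\log^2n}$.

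Let $k=n-s\ge n/2$, where $s\geq1$ is an integer. Suppose \eqref{eq:barrier} holds everywhere up to scale $k$, and its second inequality fails at $(u,v')$ with $u\in[k,k+1]$. The points $v$ with $(u,v')\in Q_k(v)$ have Lebesgue measure at least $ce^{-2k}/n$. Each of them satisfies
\[
0\le\Delta:=a(t)+A+f(s)-\bX_k(v)\le2H_k(v)+2,
\]
and $\bX_{k-u}(v)-\bX_k(v)\le\Delta+f(u)$ for all $u\le k$.

Use \eqref{eq:tilt} and the bound $e^{2\Delta}\le e^{-\Delta}e^{6H_k(v)+6}$. Split according to $\Delta\in[j,j+1)$ and apply Lemmas \ref{lem:osc} and \ref{lem:ballot}(ii). A given $v$ has the above properties with probability at most
\[
Ce^{-2k-2a(t)-2A-2f(s)}\sum_{j\ge0}e^{-j}\,Ah(1+j)n^{-3/2}.
\]
Integrate over $v$ and use Markov's inequality. The event considered has probability at most $Ch\nu(I)Ae^{-2A-2f(s)}$. Summing over $s$ proves the first claim.

Now suppose that $\mathcal B_A$ holds and $\bX_n(v')>a(t')$. Repeat the calculation with $s=0$ and $\Delta\le2H_n(v)+A+2$, inserting the factor $e^{H_n(v)-M}$. It shows that, except with probability $C_Ae^{-M}$, some box $Q_n(v)$ containing $(n,v')$ has $H_n(v)\le M$. The function $a$ varies by $o(1)$ on that box, so $S^\epsilon\ge c_{M,\epsilon}>0$. This proves \eqref{eq:thick}.
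\end{proof}

\subsection{Good paths}

For $D\ge1$ and $J\ge2$, consider the following conditions on a path $\omega$, where $a=a(t)$:
\begin{itemize}
\item[(G1)] $\omega_u\le Dh+f(u)$ for $u\le r$, and $\log^3n\le a-\omega_r\le r$;
\item[(G2)] $\omega_u<a+D$ for $r\le u\le n$, and $\omega_n>a$;
\item[(G3)] $\omega_{n-s}\le a-f(s)$ for $J\le s\le n-r$.
\end{itemize}
Let $\cG_D$ be defined by (G1) and (G2), and $\cG_{D,J}$ by all three conditions. We write $v\in\cG$ when $\bX(v)\in\cG$, and $S_D$, $S_{D,J}$ for the corresponding $\mm$-volumes.

Let $\mathcal E_A$ be the set of paths with
\[
\omega_u\le Ah+f(u)\ \text{ on }[0,r],\qquad\omega_u\le a+A+f(n-u)\ \text{ on }[r,n],\qquad\omega_n\ge a-A .
\]
Call such a path \emph{$J$-irregular} if it violates (G3) or the condition $\log^3n\le a-\omega_r\le r$.

\begin{Lem}\label{lem:first}
The expected $\mm$-volume of points with path in $\mathcal E_A$ is at most $C_A$. For $J$-irregular paths it is at most $\eps_A(J)+o(1)$.
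\end{Lem}

\begin{proof}
By \eqref{eq:tilt} and $h\nu(I)\le K$, it suffices to prove the same bounds for the Wiener measure of these sets divided by $hn^{-3/2}$.

On $[r,n]$ the barrier is below $\log^3n$. The conditions on $[0,n/3]$ thus have probability at most
\[
Cn^{-1/2}\,\E[\log^3n-B_r;\mathsf T_{Ah}>r]\le C_Ahn^{-1/2},
\]
by Lemma \ref{lem:ballot}(i). The reversed path satisfies $B_{n-s}-B_n\le2A+f(s)$, and $B_n$ lies in an interval of length $2A+1$. Splitting into thirds gives the first bound.

A violation of (G3) at $s\le n/3$ implies $B_{n-s}-B_n\ge-2A-f(s)$. Lemma \ref{lem:ballot}(iii) then supplies the factor $\eps_A(J)$. The event $a-B_r>r$ has probability at most $e^{-cr}$.

Every other irregular path satisfies $B_u\ge a-\log^3n$ at some $u\in[r,2n/3]$. Apply Lemma \ref{lem:ballot}(i) on $[0,r]$, and Lemma \ref{lem:ballot}(ii) after the first such time. The resulting bound is $C_Ahr^{-1/2}(\log n)^3n^{-3/2}=o(hn^{-3/2})$.
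\end{proof}

Since $\cG_D\subset\mathcal E_D$, we obtain
\begin{equation}\label{eq:DJ}
\E(S_D-S_{D,J})\le\eps_D(J)+o(1).
\end{equation}
On $\mathcal B_A$, every point counted by $S$ has its path in $\mathcal E_A$. Unless that path is $J'$-irregular, it belongs to $\cG_{D,J}$ whenever $D>A+f(J')$ and $J\ge J'$. Lemmas \ref{lem:barrier} and \ref{lem:first} therefore give
\begin{equation}\label{eq:good}
\lim_{D,J\to\infty}\limsup_n\E\min\{1,S-S_{D,J}\}=0 .
\end{equation}

\subsection{Pairs of high points}

Define the neighbourhoods
\[
\cN_J(v)=\{v':\varsigma'=\varsigma,\ |x'-x|\le e^{J-n},\ |t'-t|\le J^2/n\},\qquad\cN(v)=\{v':|x'-x|\le2\delta\}.
\]
The second contains both signs and all times in $I$.

\begin{Lem}\label{lem:pair} We have
\begin{align}
\int\E\big[S(\cN(v)\setminus\cN_J(v));\,v\in\cG_{D,J}\big]\mm(dv)&\le\eps_D(J)+o(1),\label{eq:pair1}\\
\int\E\big[\E(S(\cN(v))\mid\cF_r);\,v\in\cG_{D,J}\big]\mm(dv)&=o(1).\label{eq:pair2}
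\end{align}
\end{Lem}

\begin{proof}
Write $\cG=\cG_{D,J}$, $a=a(t)$, $a'=a(t')$ and $\rho=e^{-|t-t'|}$. Both integrals are double $\mm$-integrals of $\Prob(v\in\cG,\,X'>2n+a')$. In \eqref{eq:pair1}, $X'=X_n(v')$. In \eqref{eq:pair2}, $X'$ is the same variable with the increments after scale $r$ resampled independently.

If the signs are opposite, then $\operatorname{Cov}(X_n(v),X')\le C$ by \eqref{eq:tree}. The Gaussian tail bound for $X_n(v)+X'$ bounds the probability by $n^Ce^{-4n}$. These pairs contribute at most $n^C\delta^2=o(1)$.

Now let the signs agree. Suppose $k=n-s\in[r,n]$ and $M$ satisfy
\[
|\operatorname{Cov}(X',X_u(v))-\rho\min\{u,k\}|\le M\qquad\text{for all }u\le n .
\]
For $\theta\in\{1,2\}$, two applications of the Cameron--Martin formula give
\[
\E\big[e^{\theta X'-\theta^2n/2};\,v\in\cG\big]\le\E\big[e^{\theta\rho X_k(v)-\theta^2\rho^2k/2};\,v\in\cG^{2M}\big].
\]
Put $\psi(s)=f(s)$ for $s\ge J$, and $\psi(s)=-D$ otherwise. On $\cG^{2M}$ we have $X_k(v)\le2k+a-\psi(s)+2M$. By Markov's inequality, $\Prob(v\in\cG,X'>2n+a')$ is at most $e^{4M}\Prob(v\in\cG^{2M})$ times either of
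\begin{align}
&\exp\{-2s-2k(1-\rho)^2+2(\rho a-a')-2\rho\psi(s)\}&&(\theta=2),\label{eq:th2}\\
&\exp\{-k(1-\rho)+(\rho a-a')-\rho\psi(s)\}&&(\theta=1).\label{eq:th1}
\end{align}
With $\tau=n|t-t'|$, condition \eqref{eq:cond} gives $|\rho a-a'|\le\min\{2n^{-1/3}\tau,\,2K\log n\}$.

\emph{Close pairs in \eqref{eq:pair1}.} Suppose $s:=\log^+(e^n|x-x'|)\le n^{1/10}$. By \eqref{eq:tree} we may take $M=C$. Then $\cG^{2M}\subset\mathcal E_{D+2M}$, so $\int\Prob(v\in\cG^{2M})\mm(dv)\le C_D$. The points $v'$ with $s\in[j,j+1)$ and time separation in $d\tau$ have $\mm$-measure at most $Ce^{2j}d\tau$. Outside $\cN_J(v)$ there are two cases.
\begin{itemize}
\item If $s>J$ and $\tau\le s^2$, then \eqref{eq:th2} is at most $Ce^{-2s-f(s)}$.
\item If $\tau>\max\{s,J\}^2$, then \eqref{eq:th1} is at most $C_De^{-\min\{\tau,n\}/4}$.
\end{itemize}
The total contribution is at most
\[
C_D\sum_{j\ge J-1}(j+1)^2e^{-f(j)}+C_D\sum_{j\ge0}e^{2j-\max\{j,J\}^2/4}+o(1)=\eps_D(J)+o(1).
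\]

\emph{All remaining pairs.} In \eqref{eq:pair1} take $k=\max\{r,\log(1/|x-x'|)\}$, and in \eqref{eq:pair2} take $k=r$. In both cases $s>n^{1/10}$. Since $|x-x'|\le2n^6e^{-r}$, we may take $M=C\log n$. Then $\Prob(v\in\cG^{2M})\le n^Ce^{-2n}$ and
\[
2k(1-\rho)^2+2\rho f(s)\ge\min\{r/2,f(s)\}\ge c\log^2n .
\]
By \eqref{eq:th2}, the probability for the pair is at most $n^Ce^{-4n+2k-c\log^2n}$. The integral of $e^{2k}$ over the relevant $x'$ is at most $n^C$. These pairs contribute $o(1)$.
\end{proof}

\subsection{The field near a high point}

Let $\mathsf J_0$ be the Bessel function, and put $\mathsf j_s(\zeta)=\mathsf J_0(e^{1/2-\gamma_E-s}|\zeta|)$ for $\zeta\in\R^2$. For $0<y<D$, take three independent processes:
\begin{itemize}
\item a three-dimensional Bessel process $R$ started at $D-y$;
\item a two-sided standard Brownian motion $W$;
\item a centered Gaussian field $\Xi$ with covariance $\int_0^\infty[\mathsf j_s(\zeta-\zeta')-\mathsf j_s(\zeta)\mathsf j_s(\zeta')]\,ds$.
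\end{itemize}
Set
\[
\Phi(\zeta,\tau)=y+\Xi(\zeta)-\int_0^\infty(1-\mathsf j_s(\zeta))(2\,ds+dR_s)+\sqrt2\,W(\tau)-2|\tau| .
\]
For $J\le\infty$, let $\mathcal S_J$ be the Lebesgue measure of $\{\Phi>0,\ |\zeta|\le e^J,\ |\tau|\le J^2\}$. Define
\[
g_{D,J}(\lambda)=\sqrt{2/\pi}\int_0^De^{-2y}(D-y)\,\E e^{-\lambda\mathcal S_J}\,dy
\]
and
\[
\cZ_D=\iint\one\{\text{(G1)}\}\,(a(t)-\bX_r)\,e^{2X_r-2r}\,dx\,\nu(dt).
\]
Lemma \ref{lem:ballot}(i) and $h\nu(I)\le K$ give
\begin{equation}\label{eq:ZD}
\E\cZ_D\le C_D,\qquad\E[|\cZ-\cZ_D|;\mathcal B_D]\le C_Dr^{-1/2}\log^3n+o(1)=o(1).
\end{equation}
Indeed, on $\mathcal B_D$ the factors multiplying $e^{2X_r-2r}$ differ by at most $2\log^3n$, unless $|\bX_r|>r/2$. In particular $\cZ$ is tight.

\begin{Lem}\label{lem:local}
For fixed $D$, $J<\infty$ and $\lambda\geq0$, in probability,
\[
\int\E\big[e^{-\lambda S(\cN_J(v))}\one\{v\in\cG_D\}\mid\cF_r\big]\mm(dv)-g_{D,J}(\lambda)\cZ_D\longrightarrow0 .
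\]
Both terms are at most $C_D\cZ_D$, and $g_{D,J}$ is nondecreasing in $D$.
\end{Lem}

\begin{proof}
Fix $v$ satisfying (G1). Put $z=a(t)-\bX_r(v)$ and $y=\bX_n(v)-a(t)$, and tilt the increments of $X(v)$ on $[r,n]$. The transition density of Brownian motion killed at zero, from $z+D$ to $D-y$ in time $n-r$, equals
\[
(1+o(1))\sqrt{2/\pi}\;z(D-y)n^{-3/2},
\]
uniformly for $\log^3n\le z\le r$ and $0<y<D$. The integrand times $\mm(dv)$ is therefore
\begin{equation}\label{eq:main}
(1+o(1))\,ze^{2X_r-2r}\,dx\,\nu(dt)\cdot\sqrt{2/\pi}\int_0^De^{-2y}(D-y)\,\E^ye^{-\lambda S(\cN_J(v))}\,dy .
\end{equation}
Under $\E^y$, the process $R_s=a(t)+D-\bX_{n-s}(v)$ is a three-dimensional Bessel bridge from $D-y$ to $z+D$ of length $n-r$. This gives the bound $C_D\cZ_D$.

By \eqref{eq:cond}, times within $J^2/n$ of an endpoint of $I$ carry a fraction $o(1)$ of $\nu$, so they may be discarded. We may also assume that \eqref{eq:modulus} holds for $k=r$.

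Use coordinates $x'=\exp_x(e^{-n}\zeta)$ and $t'=t+\tau/n$, in which $\mm$ tends to Lebesgue measure. With $\rho=e^{-|\tau|/n}$, Gaussian regression on the path at $v$ gives
\begin{align*}
X_n(v')-X_n(v)={}&X_r(v')-X_r(v)+\xi(v')-(1-\rho)\big(X_n(v)-X_r(v)\big)\\
&-\rho\int_0^{n-r}(1-p_{n-s}(x,x'))(2\,ds+dR_s),
\end{align*}
where the centered Gaussian field $\xi$ is independent of $\cF_r$ and of that path. We take the terms in turn.

The difference $X_r(v')-X_r(v)$ is $o(1)$ by \eqref{eq:modulus}. The Mehler--Heine formula gives $p_{n-s}(x,x')\to\mathsf j_s(\zeta)$, and $1-p_{n-s}\le C_Je^{-2s}$ on the neighbourhood. Hence the covariance of $\xi$ tends to that of $\Xi$ plus $|\tau|+|\tau'|-|\tau-\tau'|$. Since $X_n(v)-X_r(v)=2n+O(r)$, the third term tends to $-2|\tau|$.

For the last term, the Christoffel--Darboux formula gives $|P_{\ell+1}(\cos\theta)-P_\ell(\cos\theta)|\le(\ell+1)(1-\cos\theta)$. Thus $s\mapsto p_{n-s}(x,x')$ has total variation at most $C_Je^{-2s_1}$ on $[s_1,n-r)$. Since $z=o(\sqrt n)$, the bridge converges in law on compact sets to the Bessel process, and $\E^yR_s\le C_D(1+s)$. Integration by parts now gives convergence of the integral.

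Finally $a(t')-a(t)=o(1)$. So $\bX_n(v')-a(t')$ converges to $\Phi(\zeta,\tau)$ in finite-dimensional distributions, along every admissible sequence of points and coarse fields. The marginals of $\Phi$ have no atoms away from the origin. Hence every moment of the bounded variable $S(\cN_J(v))$ converges to that of $\mathcal S_J$. This gives the limit in \eqref{eq:main}, uniformly in $v$. Monotonicity in $D$ is inherited from (G2).
\end{proof}

\subsection{Conclusion of the proof}

\paragraph{The Laplace transform.} Let $\phi(\lambda)=\E[e^{-\lambda S}\mid\cF_r]$ and
\[
g(\lambda)=\int\E\big[e^{-\lambda S(\cN_J(v))}\one\{v\in\cG_{D,J}\}\mid\cF_r\big]\mm(dv).
\]
Start from $1-e^{-\lambda S}=\int_0^\lambda Se^{-\lambda'S}d\lambda'$ and make three replacements.
\begin{enumerate}
\item Replace the first factor $S$ by $S_{D,J}=\int\one\{v\in\cG_{D,J}\}\mm(dv)$. This costs at most $\min\{1,\lambda(S-S_{D,J})\}$.
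\item For each $v$, remove $S(\cN(v)\setminus\cN_J(v))$ from the exponent. The cost is controlled by \eqref{eq:pair1}.
\item Given $\cF_r$, the variable $S(\cN(v)^c)$ is independent of the field on $\cN_J(v)$, by tapering. Replace its conditional Laplace transform by $\phi$. The cost is controlled by \eqref{eq:pair2}.
\end{enumerate}
For any fixed $\lambda_0$ this gives
\[
1-\phi(\lambda)=\int_0^\lambda g\phi+\mathsf e(\lambda),\qquad \mathsf e^*:=\sup_{\lambda\le\lambda_0}|\mathsf e(\lambda)| .
\]
By \eqref{eq:good} and Lemma \ref{lem:pair}, $\E\mathsf e^*\to0$ as $n\to\infty$, then $J\to\infty$, then $D\to\infty$.

The function $\Psi=\phi+\mathsf e$ solves $\Psi'=-g\Psi+g\mathsf e$ with $\Psi(0)=1$. Since $g\ge0$, variation of constants gives $|\phi(\lambda)-\exp(-\int_0^\lambda g)|\le2\mathsf e^*$. Put $G_{D,J}(\lambda)=\int_0^\lambda g_{D,J}$. By \eqref{eq:DJ}, \eqref{eq:ZD} and Lemma \ref{lem:local},
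\begin{equation}\label{eq:laplace}
\lim_{D\to\infty}\limsup_{J\to\infty}\limsup_{n\to\infty}\big|\E e^{-\lambda S}-\E e^{-G_{D,J}(\lambda)\cZ}\big|=0 .
\end{equation}

\paragraph{The constant.} The function $G_{D,J}(\lambda)$ decreases in $J$ and increases in $D$ and $\lambda$. Let $G(\lambda)=\lim_D\lim_JG_{D,J}(\lambda)$, and define
\begin{equation}\label{eq:C}
\cC=\lim_{\lambda\to\infty}G(\lambda)=\lim_{D\to\infty}\sqrt{2/\pi}\int_0^De^{-2y}(D-y)\,\E\big[\mathcal S_\infty^{-1}\big]\,dy .
\end{equation}
To see that $0<\cC<\infty$, take $I=[0,1]$ and $a=-\frac14\log n+y_0$. Then $\cZ\to e^{-2y_0}\int_0^1\cD>0$ by Proposition \ref{prop:D}.

For large $y_0$, Lemma \ref{lem:barrier} applied with $y_0=0$ gives $\liminf_n\Prob(S=0)\ge1/2$. By \eqref{eq:laplace}, $\E\exp(-G(\lambda)e^{-2y_0}\int_0^1\cD)\ge1/2$ for every $\lambda$. Hence $\cC<\infty$.

In the same example, \eqref{eq:ZD} allows us to fix $D$ and $c>0$ such that $\liminf_n\Prob(\cZ_D\ge c)\ge1/2$. Lemma \ref{lem:local}, \eqref{eq:DJ} and \eqref{eq:pair1} then imply
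\[
0\le g_{D,J}(\lambda)-g_{D,J'}(\lambda)\le\eps_D(J)\qquad(J'\ge J,\ 0\le\lambda\le1).
\]
Thus $\lim_Jg_{D,J}$ is continuous at $\lambda=0$, where it is positive. Hence $\cC>0$.

\paragraph{From the volume to the maximum.} Return to general $I$ and $a$. Since $\cZ$ is tight, \eqref{eq:laplace} gives $\E e^{-\lambda S}=\E e^{-G(\lambda)\cZ}+o(1)$. The same holds for $S^\epsilon$, with $e^{2\epsilon}\cZ$ in place of $\cZ$. For $z>0$,
\[
\E e^{-\lambda S^\epsilon}-e^{-\lambda z}-\Prob(S>0,\,S^\epsilon\le z)\le\Prob(S=0)\le\E e^{-\lambda S}.
\]
Let $n\to\infty$, $\lambda\to\infty$, $z\to0$ and $\epsilon\to0$, in this order, and use \eqref{eq:thick}. This proves the theorem for the tapered field.

\paragraph{Removing the taper.} By \eqref{eq:modulus}, for either field the maximum of $\bX_n-a$ is within $o_\Prob(1)$ of its maximum over a $d_n$-net of mesh $n^{-4}$. The net has at most $e^{Cn}$ points, and the two covariances differ by at most $Cn^{-3}$. Section \ref{sec:smooth}, with $\vartheta=n^2$, shows that smooth functions of the two maxima have asymptotically equal expectations.

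The tapered result holds for $a+y$ for every fixed $y$, and $y\mapsto\E\exp(-\cC e^{-2y}\cZ)$ is $1$-Lipschitz. The law of $\cZ$ is not affected by the taper. The theorem follows. \qed

\section{Proof of Theorem \ref{thm:null}}\label{app:null}

Here $\Pi$ denotes any deterministic quantity bounded by a fixed power of $\log N$.

\subsection{Known long-run variances}

Let $\xi_i(x)=\sum_{\ell\le L}(w_\ell/\sigma_\ell)\sum_ma_{\ell m}(i)Y_{\ell m}(x)$, which has variance at most $Kn$. Each statistic has the form
\[
\max_{x,s}\Big|\sum_{i=1}^Nc_i(s)\xi_i(x)\Big|,\qquad c_i(s)=\frac{\one\{i\le Ns\}-s}{\sqrt N\,\omega(s)},
\]
where $\omega(s)=1/2$ or $\omega(s)=\sqrt{s(1-s)}$. Put $N_0=N$ in case (I) and $N_0=N\eta$ otherwise, so that $N_0\ge N^c$. On the relevant range of $s$,
\[
|c_i(s)|\le\bar c_i:=C(N_0+\min\{i,N-i\})^{-1/2},\qquad\sum_i\bar c_i^2\le C\log N,\qquad\sum_i\bar c_i^3\le CN_0^{-1/2}.
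\]
By Bernstein's inequality, restricting $x$ to a net of mesh $(LN)^{-1}$ changes the maximum by a factor $1+O(1/N)$. There remain at most $N^C$ pairs $(x,s)$. For $q=\log N$, the $L^q$ norm of a maximum over these pairs is at most $C$ times the largest individual $L^q$ norm. Assumption \ref{as:mom} gives $\|\xi_i(x)\|_q\le\Pi$.

Divide the dates into alternating long and short blocks, of lengths $b=[N_0^{1/10}]$ and $[\log^2N]$. By Assumption \ref{as:mix} and Berbee's coupling \cite{Berbee}, the blocks of either kind can be replaced by independent copies, outside an event of probability $o(1)$.

By the Marcinkiewicz--Zygmund inequality, the short blocks contribute at most $\Pi b^{-1/2}$ in $L^q$. For the long blocks, smooth the maximum as in Section \ref{sec:smooth}, with $\vartheta=\log^2N$. Replace the block sums one at a time by independent Gaussian vectors with the same covariances. By Taylor's formula the total error is at most
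\[
\Pi\,b^2\sum_i\bar c_i^3\le\Pi\,b^2N_0^{-1/2}=o(1).
\]

The three assumptions and Davydov's covariance inequality give
\begin{equation}\label{eq:summable}
\sum_j(1+|j|)|C_\ell(j)|\le C\sigma_\ell^2\qquad\text{uniformly in }\ell .
\end{equation}
By isotropy, the covariance of the resulting Gaussian vector therefore differs from
\[
\Gamma_n(x,x')\sum_ic_i(s)c_i(s')=\Gamma_n(x,x')\frac{s\wedge s'-ss'}{\omega(s)\omega(s')}
\]
only through the short blocks, the ends of the long blocks, and the jumps of $c_i(s)$ and $c_i(s')$. Each of these contributes at most $\Pi\bar c_i^2$, so the total is at most $\Pi/b$. By Section \ref{sec:smooth}, we may replace the vector by the field \eqref{eq:bridge}, divided by $\omega(s)$ and restricted to the net.

On the intervals $I$ of Section \ref{sec:three}, the dates have spacing at most $C/N_0$ in the variable $t$. By \eqref{eq:modulus}, the restriction to the net changes the maximum by $o_\Prob(1)$. The three limits now follow from Section \ref{sec:three}. This argument used only $N^\eps\le L\le N^{1/\eps}$.

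\subsection{Studentization}

Assumptions \ref{as:mix}--\ref{as:lrv} imply that the fourth cumulants of $a_{\ell m}/\sigma_\ell$ are absolutely summable, uniformly in $(\ell,m)$; see \cite[Lemma 1]{Andrews}. Together with \eqref{eq:summable}, the classical bias and variance bounds for the Bartlett estimator give
\begin{equation}\label{eq:bartlett}
\|\widehat\sigma_\ell^2/\sigma_\ell^2-1\|_2\le C\big(q_N^{-1}+\sqrt{q_N/N}\big)\le CN^{-1/3}.
\end{equation}
Since $L\le N^{2/3-\eps}$, it follows that $\max_{\ell\le L}|\widehat\sigma_\ell/\sigma_\ell-1|=o_\Prob(1)$.

Apply the moment bound above to each multipole, with all blocks of length $[\log^2N]$. With probability tending to one, multipole $\ell$ contributes at most $\Pi\ell^{-1/2}$ to the map with known variances, simultaneously for all $\ell\le L$, $x$ and $s$. Studentization thus changes the statistic by at most
\[
\Pi\sum_{\ell\le L}\ell^{-1/2}|\sigma_\ell/\widehat\sigma_\ell-1|=O_\Prob\big(\Pi\sqrt L\,N^{-1/3}\big)=o_\Prob(1).
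\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:alt}}

(I) The squared jump in \eqref{eq:alt}, averaged over $m$, is at most $C\sigma_\ell^2/N$. It changes $\widehat\sigma_\ell^2/\sigma_\ell^2$ by $O(q_N/N)$ in $L^2$, so \eqref{eq:bartlett} still holds. At $(x_0,i_0/N)$, the change contributes $-\gamma n(1+o_\Prob(1))$ to the standardized map, and the noise contributes $O_\Prob(\sqrt n)$. The critical values are $2n+O(\log n)$. All these bounds are uniform in $x_0$, and the statistic does not depend on $\mu$.

(II) Take $\mu=0$ under the null. Under the alternative, draw $x_0$ uniformly and choose $\mu$ so that the mean averages to zero over time. Under the null, the likelihood ratio has the law of
\[
\frac1{4\pi}\int_{\Sp}e^{\gamma X_n(x,0)-\gamma^2n/2}\,dx .
\]
It is uniformly integrable, by the following standard argument \cite{Berestycki}. Choose $\gamma'>\gamma$ with $\gamma\gamma'-\gamma^2/2<2$, and keep only those $x$ for which $X_u\le A+\gamma'u$ for all $u\le n$. The discarded part has mean at most $e^{-2A(\gamma'-\gamma)}$. For a pair of retained points, bound one path at the scale $k$ of Lemma \ref{lem:L2} by the barrier. By \eqref{eq:tree}, the second moment of the retained part is at most
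\[
C_A\sum_ke^{(\gamma\gamma'-\gamma^2/2-2)k}<\infty .
\]
The mixture is therefore contiguous to the null, which proves (II).

(III) With the same choice of $\mu$, the squared signal-to-noise ratio in multipole $\ell$ is $\lambda_\ell=\gamma^2(n_\ell-n_{\ell-1})\le\gamma^2/\ell$. Its sum over a fixed window is bounded, which gives contiguity for such tests.

For an invariant test, the power is unchanged if the signal in each multipole is given an independent uniform direction. A coordinate $U$ of a uniform unit vector in $\R^{2\ell+1}$ satisfies $\E e^{\lambda U}\le e^{\lambda^2/(4\ell+2)}$. The likelihood ratio of this mixture thus has second moment at most $\exp(\sum_\ell\lambda_\ell^2/(4\ell+2))<\infty$, and contiguity follows again. \qed

\end{document}
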